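# IDENTIFIABILITY OF NONLINEAR MULTI-VIEW CCA BEYOND GLOBAL DOMINANCE: A SHARP THRESHOLD FOR REPRESENTATION DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when the sum-of-correlations (SUMCOR) objective of nonlinear multi-view canonical correlation analysis recovers Gaussian sources with one encoder per view. The existing guarantee at matched dimensions requires global first-order dominance, a separate inequality at every view. We replace it by a single weaker condition $\kappa<1$, where the *drift index* $\kappa$ is the top eigenvalue of an explicit finite matrix. The proof shows that the nonlinear features of all views can be replaced by one quadratic feature per view without lowering any pairwise score. The threshold is sharp. When capacity is measured by total variance, the sources are optimal if and only if $\kappa\le1$. Under exact whitening, the same equivalence holds whenever the weakest source directions are aligned. In a family with $N$ views, the correlation needed for recovery falls from order $N^{-1/2}$ to an exact threshold of order $N^{-1}$. Finally, a penalized form of SUMCOR gives exact source readouts at finite width with no dominance or compatibility assumption.

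## 1 INTRODUCTION

Multi-view canonical correlation analysis (CCA) trains one encoder per view to maximize the correlations between whitened outputs (Hotelling, 1936; Kettenring, 1971; Andrew et al., 2013). When the views are invertible functions of Gaussian sources, the correlated features include both the sources and their Hermite polynomials (Lancaster, 1958). An encoder of finite width must choose among them.

With two views, a spectral gap ensures that the sources are chosen (Han et al., 2026a;b). Anonymous (2026) showed that pairwise gaps do not suffice for more views. A polynomial useful on several edges can displace a source direction, a failure they call *representation drift*. Their theorem excludes drift when, at every view, the weakest linear direction outweighs the sum of the strongest quadratic correlations on the incident edges. This test examines each view in isolation. Yet a nonlinear feature is rewarded only if other views spend capacity on matching features. This leads to our question: *How strong must higher-order modes be, across the whole network of views, to displace the sources?*

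We answer it through one eigenvalue $\kappa$ and obtain three results.

- **Recovery beyond Global Dominance.** If $\kappa<1$, every SUMCOR maximizer at matched dimensions is affine, and the objective gap bounds the recovery error. The condition can hold when all three recovery regimes of Anonymous (2026) fail.
- **Sharpness.** The threshold $\kappa=1$ is exact in every model under a total-variance budget, and in every aligned model under exact whitening. All view-symmetric models drift when $\kappa>2$, and this constant is optimal. Deciding recovery for arbitrary models under exact whitening is coNP-hard.
- **Overcompleteness without Compatibility.** Gating and penalizing the output variance yields exact source readouts at every width above an explicit bound. This contains the earlier overcomplete theorem as a special case.

## 2 RELATED WORK

**Identifiability of nonlinear CCA.** Han et al. (2026a;b) prove affine and subspace identifiability using Hermite expansions. Klindt et al. (2026) use the same expansion for exact and approximate linear identifiability of a two-view joint-embedding objective. The closest work is Anonymous (2026), whose model and objective we adopt. We also reuse their first-order bound, Equation 6 below, and their idea of exchanging a source direction for a polynomial. Our treatment of the higher-order terms is different.

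**Gaussian correlation inequalities.** Gebelein's inequality bounds the correlation of two functions through their Hermite rank (see Nourdin et al., 2019). For networks of scalar Gaussian variables, Feizi et al. (2017) give conditions for linear optimizers. Guo & Zhang (2019) control the higher Hermite terms by the matrix of squared correlations. Our Lemma 1 extends that idea to vector sources, vector encoders, and edge-specific rotations. Its last step is the commuting case of the extremal property of the matrix geometric mean (Ando, 1979).

**Capacity and complexity.** Relaxing projections to positive contractions of fixed trace is classical (Overton & Womersley, 1992). Covariance constraints with a variance penalty select the output rank in linear PCA and two-view CCA (Pehlevan & Chklovskii, 2015; Lipshutz et al., 2021). We apply these devices to nonlinear SUMCOR. Rupnik et al. (2013) show that optimizing linear multiset CCA is NP-hard. Our hardness result concerns whether all nonlinear maximizers are affine.

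## 3 PROBLEM SETUP AND PRELIMINARIES

**Notation.** The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We often use $\|K\|_*=\max_{\|O\|\le1}\langle O,K\rangle$. The normalized Hermite polynomials are $H_n$. Identities between random variables hold almost surely.

### 3.1 Multi-view Model and Learning Objective

View $i\in[N]$ observes
$$x_i=g_i(s_i),\qquad s_i=B_iP_ic+\epsilon_i\in\mathbb R^{m_i}.$$
Here $P_i$ selects $m_i$ coordinates of the latent vector $c$, the matrix $B_i$ is invertible, and $g_i$ is injective with a measurable inverse.

**Assumption 1 (Gaussian model with coverage).** The vectors $c,\epsilon_1,\dots,\epsilon_N$ are independent and standard Gaussian. Every latent coordinate visible in one view is visible in another.

Put $W_i=\operatorname{Cov}(s_i)^{-1/2}$, $y_i=W_is_i$, and $L_i=W_iB_i$. For $i\ne j$,
$$R_{ij}:=\mathbb E[y_iy_j^\top]=L_iP_iP_j^\top L_j^\top,\qquad \|R_{ij}\|<1.$$
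Every symmetric $0\prec L_i\prec I$ can occur, by taking $B_i=L_i(I-L_i^2)^{-1/2}$. Let $\mathcal E$ be the set of unordered pairs with $R_{ij}\neq0$. Write $R_{ij}=U_{ij}T_{ij}U_{ji}^\top$ for a compact singular value decomposition, and set
$$S_{ij}=(R_{ij}R_{ij}^\top)^{1/2},\qquad G_i=\sum_{j\ne i}S_{ij},\qquad \alpha_i=\lambda_{\min}(G_i).$$
Coverage makes the columns of the $R_{ij}$ span $\mathbb R^{m_i}$, so $\alpha_i>0$.

Since $g_i$ is invertible, we regard an encoder as a centered square-integrable function $z_i\in\mathbb R^{d_i}$ of $y_i$. For whitened encoders, SUMCOR is
$$J(z)=\sum_{\{i,j\}\in\mathcal E}\big\|\mathbb E[z_iz_j^\top]\big\|_*.\tag{1}$$
At matched dimensions $d_i=m_i$, the whitened affine encoders are $O_iy_i$ with $O_i$ orthogonal. They all attain $J_{\rm aff}=\sum_{\mathcal E}\|R_{ij}\|_*$. We say that *recovery holds* if these are exactly the whitened maximizers at matched dimensions. The model *drifts* if some whitened collection of these dimensions exceeds $J_{\rm aff}$.

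**Definition 1 (Gated encoder).** An encoder of any finite width is *gated* if $\operatorname{Cov}(z_i)\preceq I$. Its *capacity* is $\mathbb E\|z_i\|^2$, and it is scored by Equation 1.

Up to rotation, a gated encoder is a whitened encoder whose coordinates are scaled by numbers in $[0,1]$. A whitened encoder is gated, with capacity equal to its width. We measure the recovery error by
$$\delta_i:=m_i-\|F_i\|_F^2\ \ge\ \mathbb E\|y_i-F_i^\top z_i\|^2,\qquad F_i:=\mathbb E[z_iy_i^\top].$$
The inequality follows by expanding the square. It is an equality under whitening.

### 3.2 Earlier Guarantees Revisited

Let $\beta_i=\sum_{j\ne i}\|R_{ij}\|^2$. On centered functions, define $\mathcal T_{ij}f=\mathbb E[f(y_j)\mid y_i]$ and $\Gamma_i=\sum_{j\neq i}(\mathcal T_{ij}\mathcal T_{ij}^*)^{1/2}$. For $0<\gamma<\min_i\alpha_i$, let $\mathsf Q_i$ be the spectral projection of $\Gamma_i$ onto $[\gamma,\infty)$.

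**Proposition 1 (Anonymous, 2026, Theorems 4.1 and 4.3).** *Let Assumption 1 hold.*

1. *Under global first-order dominance, $\alpha_i>\beta_i$ for all $i$, recovery holds.*
2. *Under joint spectral compatibility, $\sum_{\mathcal E}\|\mathsf Q_i\mathcal T_{ij}\mathsf Q_j\|_*=\frac12\sum_i\operatorname{tr}(\mathsf Q_i\Gamma_i)$, every whitened maximizer at widths $d_i=\operatorname{rank}\mathsf Q_i$ has exact linear readouts of the sources.*

Their remaining regime uses known overlap ranks and *pairwise dominance*: on each edge, the smallest nonzero singular value of $R_{ij}$ exceeds $\|R_{ij}\|^2$.

## 4 THEORY

### 4.1 Recovery below the Drift Threshold

For a symmetric matrix $X$, let $q_X(y)=(y^\top Xy-\operatorname{tr}X)/\sqrt2$. Then
$$\mathbb E[q_X(y_i)^2]=\|X\|_F^2,\qquad \mathbb E[q_X(y_i)q_Y(y_j)]=\operatorname{tr}(XR_{ij}YR_{ij}^\top).$$

**Definition 2 (Drift index).** Over symmetric $m_i\times m_i$ matrices $X_i$, not all zero, define
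$$\kappa:=\max_{X_1,\dots,X_N}\frac{2\sum_{\{i,j\}\in\mathcal E}\operatorname{tr}(X_iR_{ij}X_jR_{ij}^\top)}{\sum_i\alpha_i\|X_i\|_F^2}.\tag{2}$$

Thus $\kappa>0$ is the top eigenvalue of a symmetric matrix of order $\sum_im_i(m_i+1)/2$. It compares the reward for one quadratic feature per view with the cost of making room for it. General encoders have many coordinates of arbitrary degree, which the nuclear norm rotates separately on each edge. The next lemma shows that this freedom brings no further reward.

**Lemma 1 (Quadratic comparison).** *Let $\xi$ be a square-integrable vector function of a standard Gaussian vector, with only Hermite degrees at least $2$. There is a matrix $X(\xi)\succeq0$, depending on $\xi$ alone, with $\|X(\xi)\|_F^2=\mathbb E\|\xi\|^2$ and the following property. If standard Gaussian vectors $y,y'$ are jointly Gaussian with cross-covariance $R\neq0$, and $\xi,\eta$ have only degrees at least $p\ge2$, then*
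$$\big\|\mathbb E[\xi(y)\eta(y')^\top]\big\|_*\le\|R\|^{p-2}\operatorname{tr}\big(X(\xi)\,R\,X(\eta)\,R^\top\big).\tag{3}$$

Because $X(\xi)$ depends on neither $R$ nor $\eta$, one quadratic feature serves all edges incident to a view.

**Theorem 4.1 (Affine identifiability below the drift threshold).** *Under Assumption 1, all gated encoders of capacities at most $m_i$ satisfy*
$$J(z)\le J_{\rm aff}-\frac{1-\kappa}{2}\sum_{i=1}^N\alpha_i\delta_i.\tag{4}$$

1. *If $\kappa<1$, the maximizers in this class are exactly $z_i=O_iW_is_i$ with $O_i^\top O_i=I$. In particular, recovery holds for ordinary whitened SUMCOR at matched dimensions.*
2. *If $\kappa>1$, some gated collection with capacities $m_i$ and widths $m_i+1$ exceeds $J_{\rm aff}$.*

*Hence the whitened sources are optimal in this class if and only if $\kappa\le1$.*

*Proof sketch.* The linear parts of the encoders lose at least $\frac12\sum_i\alpha_i\delta_i$. The nonlinear parts have variance at most $\delta_i$, so by Lemma 1 they earn at most $\frac\kappa2\sum_i\alpha_i\delta_i$. Conversely, we move a little variance from the weakest source directions to the quadratic features that attain $\kappa$. Appendices A and B give the details. □

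*Remark 1 (Comparison with global dominance).* Let $\nu_i$ be the maximum of $\sum_j\operatorname{tr}(XS_{ij}XS_{ij})$ over symmetric $X$ with $\|X\|_F=1$. It is the top eigenvalue of $\Gamma_i$ on quadratic features. Appendix B.3 shows that
$$\kappa\le\max_i\nu_i/\alpha_i\le\max_i\beta_i/\alpha_i.$$
Theorem 4.1 therefore contains Proposition 1(1). It also contains every matched-dimension case of Proposition 1(2), since these require $\nu_i<\gamma<\alpha_i$. Section 5 shows that the first inequality can be loose by an unbounded factor.

### 4.2 Representation Drift under Exact Whitening

A whitened encoder of width $m_i$ has no spare coordinate for the quadratic feature. The converse then depends on how the weakest directions meet across edges. For unit vectors with $G_iu_i=\alpha_iu_i$, put
$$\omega_{ij}=\langle U_{ij}^\top u_i,U_{ji}^\top u_j\rangle+\sqrt{(1-\|U_{ij}^\top u_i\|^2)(1-\|U_{ji}^\top u_j\|^2)}.$$
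Let $\omega\le1$ be the maximum of $\min_{\mathcal E}\omega_{ij}$ over such vectors. The model is *aligned* if $\omega=1$, that is, if some choice gives $U_{ij}^\top u_i=U_{ji}^\top u_j$ on every edge. If instead each edge sees little of the weakest directions, with all $\|U_{ij}^\top u_i\|^2\le\varepsilon$, then $\omega\ge1-2\varepsilon$.

A *symmetry* is a permutation $\pi$ of the views together with orthogonal matrices $O_i$ such that $R_{\pi(i)\pi(j)}=O_iR_{ij}O_j^\top$. The model is *view-symmetric* if its symmetries act transitively on the views.

**Theorem 4.2 (Sharpness at matched dimensions).** *Let Assumption 1 hold.*

1. *The model drifts if $\omega\kappa>1$. An aligned model drifts if and only if $\kappa>1$. In aligned models, the coefficient $(1-\kappa)/2$ in Equation 4 is optimal even for whitened encoders.*
2. *Every model extends to an aligned model by adding independent latents and scalar views. The extension preserves $\kappa$, the original $\alpha_i$, and the nonzero canonical correlations between the original views.*
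3. *Every view-symmetric model with $\kappa>2$ drifts. The constant $2$ cannot be lowered.*

*Proof sketch.* For the first claim, we rotate $u_i^\top y_i$ slightly toward the extremal quadratic feature. For the second, we add an aligned direction of support $\alpha_i$ to each view. For the third, symmetry lets all views make a complete exchange at once, at no more than twice the infinitesimal cost. See Appendix C. □

Without further structure, $\kappa<1$ is not necessary under exact whitening. In fact, no polynomial-time test decides recovery in all models unless P = NP.

**Proposition 2 (Hardness of exact decision).** *Given the selections $P_i$ and rational matrices $B_i^\top B_i$, it is coNP-hard to decide whether recovery holds, even for models with $\kappa=1$.*

The proof is a reduction from PARTITION (Appendix D).

### 4.3 Finite-Overcomplete Recovery without Spectral Compatibility

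When $\kappa>1$, the sources can still be retained alongside their nonlinear competitors. We use the cutoff $\gamma$ of Proposition 1 as a price for capacity and maximize, over gated encoders,
$$J_\gamma(z):=J(z)-\frac\gamma2\sum_i\mathbb E\|z_i\|^2.$$
Let $t=\max_{\mathcal E}\|R_{ij}\|$, and let $\lambda$ be the value of Equation 2 with every $\alpha_i$ replaced by $1$.

**Theorem 4.3 (Exact readouts at finite width).** *Under Assumption 1, fix any $0<\gamma<\min_i\alpha_i$ and an integer $p\ge1$ with $\lambda t^{p-1}<\gamma$. For all widths $d_i\ge\binom{m_i+p}{p}-1$, the objective $J_\gamma$ attains a maximum $J_\gamma^\star$ that does not depend on the widths. Every maximizer is a polynomial of degree at most $p$ in the sources and satisfies $F_i^\top z_i=W_is_i$ for all $i$. Moreover, every gated collection satisfies*
$$\sum_i(\alpha_i-\gamma)\,\delta_i\le2\big(J_\gamma^\star-J_\gamma(z)\big).$$

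*Proof sketch.* The objective is subadditive across Hermite degrees. Each linear direction earns more than its price, while Lemma 1 shows that degrees above $p$ earn less. See Appendix E. □

*Remark 2.* Under joint spectral compatibility, the maximizers in Proposition 1(2) also maximize $J_\gamma$, so that result follows (Appendix E). Theorem 4.3 needs no compatibility, dominance, or overlap ranks. It does require the gates and the penalty.

## 5 WORKED EXAMPLES

Suppose every $L_i$ is diagonal with positive entries. Let $r^\ell_{ij}\ge0$ be the correlation that latent $\ell$ induces between views $i\neq j$, and set $r^\ell_{ii}=0$. Equation 2 separates over the entries $(\ell,\ell')$ of the $X_i$. Since $2r^\ell_{ij}r^{\ell'}_{ij}\le(r^\ell_{ij})^2+(r^{\ell'}_{ij})^2$, a diagonal entry is optimal, and
$$\kappa=\max_\ell\ \lambda_{\max}\Big(\big[(r_{ij}^\ell)^2/\sqrt{\alpha_i\alpha_j}\big]_{i,j}\Big).\tag{5}$$

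**The three-view family.** Anonymous (2026) use one common latent of correlation $\rho$ and one latent per pair of correlation $\tau<\rho$. Here $G_i=\operatorname{diag}(2\rho,\tau,\tau)$ and $\kappa=2\rho^2/\tau$. The vectors $u_i=(0,1,1)^\top/\sqrt2$ are aligned. The family therefore drifts exactly when $\tau<2\rho^2$, whereas their construction needs $\tau<\rho^2+\rho^3$. The family is view-symmetric, so the constant $1$ in Theorem 4.1 is optimal in that class as well.

**Recovery when all earlier conditions fail.** Take $N=2k+1$ views, fix $0<a<1$, and put $b=ak^{-1/4}$. Latent $v\in[N]$ has normalized loading $a$ in view $v$ and $b$ in views $v+1,\dots,v+k$ modulo $N$. One further latent has correlation $\tau\le a^4/(2\sqrt k)$ between all views.

The eigenvalues of $G_i$ are $kab$, $ab+(k-1)b^2$, and $2k\tau$. The last is the smallest, so $\alpha_i=2k\tau$ and the model is aligned. Equation 5 gives $\kappa=\max\{\tau,\tau_\star/\tau\}$, where
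$$\tau_\star=\frac{a^4}{4k}\left(1-\frac1k+\sqrt{\Big(1-\frac1k\Big)^2+4}\right)<\frac{a^4}{k}.$$
Ordinary SUMCOR thus recovers every source for $\tau>\tau_\star$ and drifts for $\tau<\tau_\star$.

For large $k$, none of the earlier conditions holds anywhere in the range $\tau\le a^4/(2\sqrt k)$.

- Pairwise dominance fails on every edge, because $\tau<a^2b^2\le\|R_{ij}\|^2$.
- Global dominance fails, because $\beta_i\ge\nu_i\ge ka^2b^2\ge\alpha_i$.
- Compatibility fails for every $\gamma<\alpha_i$. Take the largest $n\ge2$ with $k(ab)^n\ge\gamma$. View $v$ retains the degree-$n$ mode of latent $v$. In view $v+1$, this mode has eigenvalue at most $(1+\sqrt k)(ab)^n\le k(ab)^{n+1}<\gamma$. A mode retained at only one endpoint adds to the right side of the compatibility identity but not to the left. All operators are diagonal in the Hermite basis, so no other mode compensates.

## 6 DISCUSSION

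A nonlinear feature must be paid for in every view that uses it. The drift index accounts for these costs jointly, and Lemma 1 shows that quadratic features alone determine the best return. As a result, many views can recover a factor that every pair of views ranks below a nonlinear mode.

Our results concern population optima with Gaussian sources. Theorems 4.1 and 4.3 use only joint Gaussianity, $t<1$, and $\alpha_i>0$, so they also cover general loading matrices with these properties. Under exact whitening, we establish a matching converse for aligned models, and the gap for other models is real.

**Future Work.** We do not determine whether whitened, unpenalized SUMCOR always recovers the sources at some finite view-dependent widths. An analogue of Lemma 1 for non-Gaussian couplings would also be useful.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

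## A PROOF OF THE QUADRATIC COMPARISON

We use the Hermite–Mehler expansion in tensor form (Janson, 1997). Centered square-integrable functions $f$ of a standard Gaussian vector correspond isometrically to sequences of symmetric tensors $(f^{(n)})_{n\ge1}$. For a unit vector $v$, the function $H_n(v^\top y)$ corresponds to $v^{\otimes n}$. Moreover,
$$\mathbb E[f(y)g(y')]=\sum_{n\ge1}\langle f^{(n)},R^{\otimes n}g^{(n)}\rangle.$$
In particular, different degrees are uncorrelated both within and across views.

*Proof of Lemma 1.*

**Step 1: Construction.** For an output coordinate $a$, a degree $n\geq2$, and a tuple $\mathbf k$ of $n-2$ indices, put $\mu=(n,a,\mathbf k)$. The slice $A_\mu=\xi_a^{(n)}(\cdot,\cdot,\mathbf k)$ is a symmetric matrix. Define
$$X(\xi)=\Big(\sum_\mu A_\mu^2\Big)^{1/2}.$$
Then $\|X(\xi)\|_F^2=\sum_\mu\|A_\mu\|_F^2=\mathbb E\|\xi\|^2$. Write $X=X(\xi)$ and $Y=X(\eta)$, and let $C_{\mu'}$ be the slices of $\eta$. Both sides of Equation 3 are limits of their truncations to bounded degree, so we may assume that all sums are finite.

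**Step 2: Absorbing the edge rotation.** Choose $O$ with $\|O\|\le1$ attaining the nuclear norm. The expansion gives
$$\big\|\mathbb E[\xi\eta^\top]\big\|_*=\|R\|^{p-2}\sum_{\mu,\mu'}M_{\mu\mu'}\operatorname{tr}(A_\mu RC_{\mu'}R^\top),\qquad M=\bigoplus_{n\ge p}\frac{O\otimes R^{\otimes(n-2)}}{\|R\|^{p-2}}.$$
Since $\|R\|\le1$, we have $\|M\|\le1$. The matrices $\widetilde C_\mu=\sum_{\mu'}M_{\mu\mu'}C_{\mu'}$ are symmetric. For every vector $v$, they satisfy $\sum_\mu\|\widetilde C_\mu v\|^2\le\sum_{\mu'}\|C_{\mu'}v\|^2$. Hence $\sum_\mu\widetilde C_\mu^2\preceq Y^2$.

**Step 3: A tensor inequality.** We claim that the symmetric matrix $Z=\sum_\mu A_\mu\otimes\widetilde C_\mu$ satisfies $Z\preceq X\otimes Y$. For $\varepsilon>0$, put $\mathsf X=(X+\varepsilon I)\otimes I$ and $\mathsf Y=I\otimes(Y+\varepsilon I)$. These positive definite matrices commute. By Cauchy–Schwarz,
$$\langle v,Zw\rangle=\sum_\mu\big\langle(A_\mu\otimes I)v,(I\otimes\widetilde C_\mu)w\big\rangle\le\|\mathsf Xv\|\,\|\mathsf Yw\|.$$
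Thus $\|\mathsf X^{-1}Z\mathsf Y^{-1}\|\le1$. Conjugating this matrix by $\mathsf X^{1/2}\mathsf Y^{-1/2}$ gives $(\mathsf{XY})^{-1/2}Z(\mathsf{XY})^{-1/2}$. The latter is symmetric and has the same eigenvalues, so it is at most $I$. Therefore $Z\preceq\mathsf{XY}$, and the claim follows as $\varepsilon\to0$.

Evaluating both quadratic forms at the vector $\sum_{a,b}R_{ab}\,e_a\otimes e_b$ yields
$$\sum_\mu\operatorname{tr}(A_\mu R\widetilde C_\mu R^\top)\le\operatorname{tr}(XRYR^\top).$$
With Step 2, this proves Equation 3. □

Note that $X(q_A)=(A^2)^{1/2}$. Lemma 1 therefore shows that Equation 2 has a maximizer with every $X_i\succeq0$.

## B PROOF OF RECOVERY BELOW THE THRESHOLD

### B.1 The upper bound

Write $z_i=F_iy_i+\xi_i$, where $\xi_i$ has only degrees at least $2$. Then $F_iF_i^\top+\operatorname{Cov}(\xi_i)\preceq I$. Hence $D_i:=I-F_i^\top F_i\succeq0$, with $\operatorname{tr}D_i=\delta_i$. The capacity bound gives $\mathbb E\|\xi_i\|^2\le\delta_i$. Across an edge,
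$$\mathbb E[z_iz_j^\top]=F_iR_{ij}F_j^\top+\mathbb E[\xi_i\xi_j^\top].$$

**Step 1: First-order loss.** Put $\Lambda_{ij}=U_{ij}T_{ij}^{1/2}$, with $T_{ji}=T_{ij}$. Then $R_{ij}=\Lambda_{ij}\Lambda_{ji}^\top$ and $S_{ij}=\Lambda_{ij}\Lambda_{ij}^\top$. As in Anonymous (2026),
$$\begin{aligned}\|F_iR_{ij}F_j^\top\|_*&\le\tfrac12\|F_i\Lambda_{ij}\|_F^2+\tfrac12\|F_j\Lambda_{ji}\|_F^2\\&=\|R_{ij}\|_*-\tfrac12\operatorname{tr}(S_{ij}D_i)-\tfrac12\operatorname{tr}(S_{ji}D_j).\end{aligned}\tag{6}$$
Summing over edges gives
$$\sum_{\mathcal E}\|F_iR_{ij}F_j^\top\|_*\le J_{\rm aff}-\tfrac12\sum_i\operatorname{tr}(G_iD_i)\le J_{\rm aff}-\tfrac12\sum_i\alpha_i\delta_i.\tag{7}$$
This step does not use the capacity bound.

**Step 2: Higher-order gain.** With $X_i=X(\xi_i)$, Lemma 1 and Equation 2 give
$$\sum_{\mathcal E}\|\mathbb E[\xi_i\xi_j^\top]\|_*\le\sum_{\mathcal E}\operatorname{tr}(X_iR_{ij}X_jR_{ij}^\top)\le\frac\kappa2\sum_i\alpha_i\,\mathbb E\|\xi_i\|^2\le\frac\kappa2\sum_i\alpha_i\delta_i.$$
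The triangle inequality now proves Equation 4.

**Step 3: Equality.** Every collection $O_iy_i$ with $O_i^\top O_i=I$ attains $J_{\rm aff}$. If $\kappa<1$, Equation 4 forces $\delta_i=0$ at every maximizer. Then $\xi_i=0$ and $F_i^\top F_i=I$. This proves Theorem 4.1(1). □

### B.2 The converse

Take a positive semidefinite maximizer $(X_i)$ of Equation 2, scaled so that $\sum_i\alpha_i\|X_i\|_F^2=2$. Put $q_i=q_{X_i}(y_i)$ and $k_{ij}=\mathbb E[q_iq_j]$. Then $k_{ij}\ge0$ and $\sum_{\mathcal E}k_{ij}=\kappa$. For unit vectors with $G_iu_i=\alpha_iu_i$ and small $\varepsilon>0$, let
$$F_i=\big(I-\varepsilon\|X_i\|_F^2\,u_iu_i^\top\big)^{1/2}.$$
Let $\hat u_{ij}$ be the normalization of $(I-U_{ij}U_{ij}^\top)u_i$, or zero if that vector vanishes. The matrix $O_{ij}=U_{ij}U_{ji}^\top+\hat u_{ij}\hat u_{ji}^\top$ satisfies
$$\|O_{ij}\|\le1,\qquad R_{ij}O_{ij}^\top=S_{ij},\qquad O_{ij}^\top R_{ij}=S_{ji},\qquad u_i^\top O_{ij}u_j=\omega_{ij}.$$
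Expanding the $F_i$ in $\varepsilon$ therefore gives
$$\sum_{\mathcal E}\langle O_{ij},F_iR_{ij}F_j\rangle=J_{\rm aff}-\frac\varepsilon2\sum_i\|X_i\|_F^2\,u_i^\top G_iu_i+O(\varepsilon^2)=J_{\rm aff}-\varepsilon+O(\varepsilon^2).\tag{8}$$

The concatenation $z_i=(F_iy_i,\sqrt\varepsilon\,q_i)$ is gated and has capacity $m_i$. Its cross-covariances are $F_iR_{ij}F_j\oplus\varepsilon k_{ij}$. Hence $J(z)\ge J_{\rm aff}+\varepsilon(\kappa-1)-O(\varepsilon^2)$, which proves Theorem 4.1(2). □

### B.3 Comparison with global dominance

For symmetric $X_i,X_j$,
$$2\operatorname{tr}(X_iR_{ij}X_jR_{ij}^\top)=2\langle\Lambda_{ij}^\top X_i\Lambda_{ij},\Lambda_{ji}^\top X_j\Lambda_{ji}\rangle\le\operatorname{tr}(X_iS_{ij}X_iS_{ij})+\operatorname{tr}(X_jS_{ji}X_jS_{ji}).$$
Summing gives $\kappa\le\max_i\nu_i/\alpha_i$. Also $\operatorname{tr}(XS_{ij}XS_{ij})\le\|R_{ij}\|^2\|X\|_F^2$, so $\nu_i\le\beta_i$. □

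## C PROOF OF SHARPNESS UNDER EXACT WHITENING

### C.1 Aligned directions

Use the notation of Appendix B.2, with vectors $u_i$ attaining $\omega$. The encoders $z_i=F_iy_i+\sqrt\varepsilon\,u_iq_i$ are whitened and have width $m_i$. Their cross-covariances are $F_iR_{ij}F_j+\varepsilon k_{ij}u_iu_j^\top$. Testing against $O_{ij}$, and using Equation 8 and $k_{ij}\ge0$, gives
$$J(z)\ge J_{\rm aff}+\varepsilon(\omega\kappa-1)-O(\varepsilon^2).$$
So the model drifts if $\omega\kappa>1$. Equation 4 excludes drift when $\kappa\le1$. Here $\sum_i\alpha_i\delta_i=2\varepsilon$, so for $\omega=1$ these encoders attain Equation 4 up to $O(\varepsilon^2)$. This proves Theorem 4.2(1). □

### C.2 Aligned extensions

Choose an integer $n$ with $\alpha_i/n<\min\{1,\kappa\}$ for all $i$. For each original view $i$, add a latent visible in that view and in $n$ new scalar views. Replace $L_i$ by $L_i\oplus\sqrt{\alpha_i/n}$, and give the new views normalized loading $\sqrt{\alpha_i/n}$.

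Then $G_i$ becomes $G_i\oplus\alpha_i$, and each associated new view has $G=\alpha_i$. Take the new coordinates as the weakest directions. On an old edge both projections $U^\top u$ vanish, and on a new edge both equal $1$. The extension is therefore aligned.

The numerator of Equation 2 splits into the original numerator and one term for each new latent. These depend on disjoint sets of matrix entries, and the new term for view $i$ has maximal ratio $\alpha_i/n<\kappa$. So $\kappa$ is unchanged, which proves Theorem 4.2(2). □

### C.3 View-symmetric models

**Step 1: Drift above $2$.** The symmetries form a compact group, which acts on tuples by sending $X_i$ to $O_iX_iO_i^\top$ in position $\pi(i)$. This action preserves both quadratic forms in Equation 2, positivity, and total trace. Averaging a positive semidefinite maximizer over the group gives a nonzero invariant element of the top eigenspace. By transitivity, we may scale it so that $\|X_i\|_F=1$ for all $i$.

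Put $\Pi_i=I-u_iu_i^\top$ and $z_i=\Pi_iy_i+u_iq_{X_i}(y_i)$. These encoders are whitened and have block-diagonal cross-covariances, so
$$J(z)=\sum_{\mathcal E}\|\Pi_iR_{ij}\Pi_j\|_*+\frac\kappa2\sum_i\alpha_i.$$
Let $R'=\Pi_iR_{ij}$. Testing against $U_{ij}U_{ji}^\top$ gives $\|R'\|_*\ge\|R_{ij}\|_*-u_i^\top S_{ij}u_i$. The same argument applied to $R'^\top$ gives
$$\|R'\Pi_j\|_*\ge\|R'\|_*-u_j^\top(R'^\top R')^{1/2}u_j.$$
Since $R'^\top R'\preceq R_{ij}^\top R_{ij}$ and the square root is operator monotone, the subtracted term is at most $u_j^\top S_{ji}u_j$. Summing over edges yields $J(z)\ge J_{\rm aff}+(\kappa/2-1)\sum_i\alpha_i$.

**Step 2: Recovery up to $2$.** Fix $\kappa_0\in[1,2)$, let $\rho>0$ be small, and put $\sigma=\rho^2/\kappa_0$. Three views observe latents $0,1,2,3$ with diagonal $L_i$. Every normalized loading is $\sqrt\rho$, except that latent $i$ has loading $\sigma/\sqrt\rho$ in view $i$. For $\{i,j,k\}=\{1,2,3\}$,
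$$R_{ij}=\rho(e_0e_0^\top+e_ke_k^\top)+\sigma(e_ie_i^\top+e_je_j^\top).$$
The model is view-symmetric, with $\alpha_i=2\sigma$ and $J_{\rm aff}=6\rho+6\sigma$. Equation 5 gives $\kappa=\kappa_0$.

Take whitened encoders of width $4$ and rotate them so that $0\preceq F_i\preceq I$. Then $\operatorname{Cov}(\xi_i)=D_i$ and $I-F_i\preceq D_i\preceq2(I-F_i)$. Define
$$f_i=(F_i)_{ii},\quad h_i=\sqrt{1-f_i^2},\quad h^2=\sum_ih_i^2,\quad r=\sum_i\sum_{\ell\ne i}(I-F_i)_{\ell\ell},\quad\Delta=h\sqrt r+r.$$
By positivity, every entry of $I-F_i$ other than $(i,i)$ is $O(\Delta)$. By Lemma 1 for scalar functions, the $(\ell,\ell')$ entry of $\mathbb E[\xi_i\xi_j^\top]$ has modulus at most $\rho^2\sqrt{(D_i)_{\ell\ell}(D_j)_{\ell'\ell'}}$. Its $(i,j)$ entry $\vartheta_{ij}$ thus satisfies $|\vartheta_{ij}|\le\kappa_0\sigma h_ih_j$, and all its other entries are $O(\rho^2\Delta)$. The implied constants are absolute.

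By Equation 6, the $\rho$-terms of the three matrices $F_iR_{ij}F_j$ contribute at most $6\rho-\rho r/2$. Up to an error $O(\rho^2\Delta)$, the rest of each cross-covariance is the block
$$\begin{pmatrix}\sigma f_i&\vartheta_{ij}\\0&\sigma f_j\end{pmatrix}.$$
We have $(f_i+f_j)^2\le4-2(h_i^2+h_j^2)$ and $h_i^2h_j^2\le(h_i^2+h_j^2)/2$. The nuclear norm of this block is therefore
$$\sqrt{\sigma^2(f_i+f_j)^2+\vartheta_{ij}^2}\le2\sigma-\frac{\sigma(4-\kappa_0^2)}8(h_i^2+h_j^2).$$
Altogether,
$$J(z)\le J_{\rm aff}-\frac\rho2r-\frac{\rho^2(4-\kappa_0^2)}{4\kappa_0}h^2+O\big(\rho^2(h\sqrt r+r)\big).$$
For small $\rho$, the correction is bounded above by a negative definite quadratic form in $(h,\sqrt r)$. Every maximizer then has $h=r=0$, so $F_i=I$ and recovery holds. This proves Theorem 4.2(3). □

## D PROOF OF HARDNESS

PARTITION asks whether positive integers $a_1,\dots,a_n$ admit signs with $\sum_k\pm a_k=0$. It is NP-complete (Karp, 1972), and we may assume $n\ge3$.

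**Step 1: A graph problem.** Form a weighted graph $\mathcal H$ on the $N=2n+2$ vertices $A,B,1,\dots,n,1',\dots,n'$. Join $k$ to $A$ and to $B$ with weight $a_k$, and to $k'$ with weight $0$. Join $1',\dots,n'$ in a cycle with weights $1$. Let $w_i$ be the vector of weights $w_e$ on the edges at vertex $i$. We seek unit vectors $u_i$, indexed by the same edges, such that
$$w_i^\top u_i=0\ \text{ for all } i,\qquad|u_{ie}|=|u_{je}|\ \text{ for all }e=\{i,j\}\in\mathcal H.\tag{9}$$

In any solution, the constraints at the primed vertices give all cycle edges a common magnitude $\mu$. The edges $kk'$ then have magnitude $\sqrt{1-2\mu^2}$. The constraints at $k$ force magnitude $\mu$ on $kA$ and $kB$. Those at $A$ give $\mu=n^{-1/2}$ and $\sum_k\pm a_k=0$. Conversely, a partition yields a solution with these magnitudes, since signs are chosen separately at each vertex. So Equation 9 is solvable exactly when a partition exists.

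**Step 2: The model.** Use one view per vertex, one latent per edge of $\mathcal H$ visible at its endpoints, and one latent visible everywhere. Set
$$\rho=\frac1{2N},\qquad\alpha=(N-1)\rho^2,\qquad M_i=\alpha\Big(I+\frac{w_iw_i^\top}{\max_j\|w_j\|^2}\Big),\qquad L_i=\sqrt\rho\oplus M_i^{1/2}.$$
The matrices $B_i^\top B_i=L_i^2(I-L_i^2)^{-1}$ are rational and computable in polynomial time. They determine the model up to rotations of the sources.

Let $l_{ie}$ be column $e$ of $M_i^{1/2}$. For $e=\{i,j\}\in\mathcal H$, we have $R_{ij}=\rho\oplus l_{ie}l_{je}^\top$ and $\|l_{ie}\|^2=\|l_{je}\|^2\le2\alpha<\rho$. We may thus take $\Lambda_{ij}=\sqrt\rho\oplus l_{ie}$. All other pairs have $R_{ij}=\rho\oplus0$.

It follows that $G_i=(N-1)\rho\oplus M_i$. Its least eigenvalue is $\alpha$, with eigenspace $0\oplus w_i^\perp$, which we identify with $w_i^\perp$. Since $\beta_i=\alpha$, we have $\kappa\le1$. Let $\zeta_i$ be the first coordinate of $y_i$. The features $H_2(\zeta_i)$ show that $\kappa=1$. By Equation 4, the maximum of SUMCOR is $J_{\rm aff}$.

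**Step 3: A solution gives a nonlinear maximizer.** Given Equation 9, take $z_i=(I-u_iu_i^\top)y_i+u_iH_2(\zeta_i)$. Since $l_{ie}^\top u_i=\sqrt\alpha\,u_{ie}$, edge $e\in\mathcal H$ loses exactly $\alpha u_{ie}^2$ of its first-order score. The total loss is $N\alpha/2$, and the total gain is $\binom N2\rho^2=N\alpha/2$. So $z$ is a maximizer that is not affine.

**Step 4: A nonlinear maximizer gives a solution.** Write a whitened maximizer as $z_i=F_iy_i+v_iH_2(\zeta_i)+\eta_i$, with $\eta_i$ orthogonal to the linear functions and to $H_2(\zeta_i)$. On every edge, $(H_2(\zeta_i),H_2(\zeta_j))$ is a singular pair of $\mathcal T_{ij}$ with value $\rho^2$. All other nonlinear singular values are at most some $\theta<\rho^2$. The nonlinear part of the cross-covariance therefore has nuclear norm at most
$$\rho^2\|v_i\|\|v_j\|+\tfrac\theta2\big(\mathbb E\|\eta_i\|^2+\mathbb E\|\eta_j\|^2\big)\le\tfrac{\rho^2}2(\delta_i+\delta_j).$$
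The right sides sum to $\frac\alpha2\sum_i\delta_i$. Since $J(z)=J_{\rm aff}$, equality holds here and in Equations 6 and 7.

Hence all $\eta_i$ vanish and all $\|v_i\|^2$ equal one number $\delta$, which is positive unless $z$ is affine. As $F_i$ is square, $D_i$ has the same spectrum as $I-F_iF_i^\top=v_iv_i^\top$. Equality in Equation 7 then gives $D_i=\delta u_iu_i^\top$ with a unit vector $u_i\in w_i^\perp$.

Finally, put $C=F_i\Lambda_{ij}$ and $C'=F_j\Lambda_{ji}$. Equality in Equation 6 means that $\langle C,OC'\rangle=\frac12(\|C\|_F^2+\|C'\|_F^2)$ for some $\|O\|\le1$. This forces $C=OC'$ and $\|C\|_F=\|C'\|_F$, so $C^\top C=C'^\top C'$. For $e=\{i,j\}\in\mathcal H$, comparing the last diagonal entries gives $u_{ie}^2=u_{je}^2$. Thus Equation 9 holds.

Recovery therefore holds exactly when no partition exists, which proves Proposition 2. □

## E PROOF OF FINITE-OVERCOMPLETE RECOVERY

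*Proof of Theorem 4.3.* Take gated encoders of any widths. Split $z_i=F_iy_i+\psi_i+\eta_i$ into degree $1$, degrees $2$ to $p$, and degrees above $p$. Covariances add across these parts, so each part is gated. The triangle inequality gives
$$J_\gamma(z)\le J_\gamma(Fy)+J_\gamma(\psi)+J_\gamma(\eta).$$

**Step 1: Degree one.** Since $\mathbb E\|F_iy_i\|^2=m_i-\delta_i$, Equation 7 gives
$$J_\gamma(Fy)\le J_\gamma(y)-\tfrac12\sum_i(\alpha_i-\gamma)\delta_i.$$

**Step 2: High degrees.** Lemma 1 with minimum degree $p+1$ gives
$$J_\gamma(\eta)\le-\tfrac12(\gamma-\lambda t^{p-1})\sum_i\mathbb E\|\eta_i\|^2.$$

**Step 3: Intermediate degrees.** Let the vector $\phi_i$ list an orthonormal basis of degrees $2$ to $p$. Its length is $\binom{m_i+p}p-1-m_i$, and $\psi_i=C_i\phi_i$ with $\|C_i\|\le1$. Replacing $C_i$ by $(C_i^\top C_i)^{1/2}$ leaves $J_\gamma(\psi)$ unchanged. Square contractions form a compact set. So $J_\gamma$ has a maximizer $\psi^\star$ among all gated collections of these degrees, with $\psi_i^\star$ of the same length as $\phi_i$.

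**Step 4: Attainment.** The concatenation $(y_i,\psi_i^\star)$ is gated and has width $\binom{m_i+p}p-1$. It can be padded with zeros to any larger width. Its cross-covariances are block diagonal, so it attains $J_\gamma^\star:=J_\gamma(y)+J_\gamma(\psi^\star)$. By Steps 1–3,
$$J_\gamma(z)\le J_\gamma^\star-\tfrac12\sum_i(\alpha_i-\gamma)\delta_i-\tfrac12(\gamma-\lambda t^{p-1})\sum_i\mathbb E\|\eta_i\|^2.$$
Thus $J_\gamma^\star$ is the maximum, and the stated error bound holds. Every maximizer has $\eta_i=0$ and $\delta_i=0$, which gives $F_i^\top z_i=y_i$. □

*Proof of Remark 2.* For a gated encoder, the map $Z_i:a\mapsto a^\top z_i$ is a contraction into $L^2$. Applying the first inequality of Equation 6 to $\mathcal T_{ij}$ gives
$$J_\gamma(z)\le\tfrac12\sum_i\operatorname{tr}\big(Z_i^*(\Gamma_i-\gamma I)Z_i\big)\le\tfrac12\sum_i\operatorname{tr}\big(\mathsf Q_i(\Gamma_i-\gamma I)\big).$$
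Under compatibility, orthonormal bases of the ranges of the $\mathsf Q_i$ attain this bound. Any whitened SUMCOR maximizer of the same widths pays the same penalty and scores at least as much. After padding with zeros it is a maximizer in Theorem 4.3, and so it has exact source readouts. □
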